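# On the Globalization of the Primal-Dual Active Set Strategy by the Armijo Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the semi-smooth Newton method for equations $F(x)=0$ that arise from box constrained variational inequalities and $\ell^1$-problems in $\mathbb R^m$. The only search direction is the primal-dual active set direction, and the step size is given by the ordinary Armijo rule for $|F(x)|^2$. For every strongly monotone $C^1$ problem and every starting point, the method is shown to converge superlinearly for almost every choice of the constants $c_1,\dots,c_m$ in $F$. No diagonal dominance is required. If the problem is also affine, the method terminates at the solution for almost every common constant $c$. Exceptional constants do occur, and the results do not extend to $P$-matrices: for all line search parameters there is an open set of four-dimensional $P$-matrix problems and starting points, on almost all of which the iterates converge to a non-solution.

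## 1 Introduction

We consider damped Newton methods for the inclusion

$$(1.1)\qquad 0\in f(x)+T_1(x_1)\times\dots\times T_m(x_m).$$

Here $f:\mathbb R^m\to\mathbb R^m$ is $C^1$, and each $T_i$ is a maximal monotone operator on $\mathbb R$ whose graph is a polygonal line with finitely many edges. The main example is the variational inequality on the box $\{x\,|\,\phi\le x\le\psi\}$, for which $T_i$ is the normal cone to $[\phi_i,\psi_i]$. For any $c\in(0,\infty)^m$ this problem is equivalent to

$$(1.2)\qquad F(x)=f(x)+\max(0,-f(x)+c(x-\psi))+\min(0,-f(x)+c(x-\phi))=0,$$

with all operations taken coordinatewise. The semi-smooth Newton method [QS] for (1.2) is the primal-dual active set strategy [HIK].

A second example is $\ell^1$-minimization, where $T_i(s)=\partial|s-z_i|$ or, after regularization, $T_i(s)=(s-z_i)/\max(\epsilon,|s-z_i|)$.

To treat both, set $\lambda_i=1/c_i$ and define the piecewise affine function $g_i$ by $g_i(a+\lambda_ib)=b$ for $b\in T_i(a)$. Then (1.1) is equivalent to $F(x)=0$, where

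$$(1.3)\qquad F_i(x)=f_i(x)+g_i(\zeta_i(x)),\qquad \zeta_i(x)=x_i-\lambda_if_i(x).$$

For box constraints this is (1.2).

With full steps the method can cycle, even for strictly convex quadratic programs [BG, CHR]. For smooth equations the usual remedy is an Armijo search on

$$\theta(x)=|F(x)|^2 .$$

For (1.3) this remedy is in doubt, because the iterates may approach a kink of $\theta$ with step sizes that tend to zero. The analysis of Pang [P] requires additional differentiability at the limit point. Ito and Kunisch [IK] prove convergence with the primal-dual direction under a diagonal dominance condition on $f'$. In their optimal control example they verify it for sufficiently large control cost, and in their $\ell^1$-example for sufficiently large $\epsilon$.

Other authors change the method.

- Directions or search paths are obtained from nonlinear subproblems in [HPR, R], and from systems of linear inequalities in [DFG2].
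- Steps are forced across a kink in [HP]; see also [DFG1].
- The Newton step is combined with a second, globally convergent method in [DFK, GOV].
- For minimization problems, merit functions built from the objective are available [W, ZOM].

To our knowledge it has remained open whether the primal-dual direction and the Armijo rule alone suffice without diagonal dominance, even generically.

We show that generically they do for strongly monotone problems, and that they do not for $P$-matrices. In Section 2 we prove, under a condition weaker than strong monotonicity, that the iterates cannot zigzag into a kink. A run can stall only if its directions converge and its step sizes obey a restrictive arithmetic condition. In Section 3 we deduce that, for given $f$ and $x^0$, this happens only for a null set of vectors $c$. For affine $f$ we obtain the same for a common scalar $c$, and also for fixed $c$ and almost all data. Section 4 shows that the exceptional sets can be nonempty, and that for $P$-matrices they can have positive measure.

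In the remainder of this section we fix the notation and state the algorithm.

A *selection* $p$ consists of one edge of each graph. Replacing every $g_i$ by the affine function that belongs to the selected edge gives a $C^1$ map $F^p$ with Jacobian

$$(1.4)\qquad V^p(x)=(I-\lambda G)f'(x)+G .$$

Here $\lambda=\operatorname{diag}(\lambda_i)$, and the diagonal matrix $G$ of slopes satisfies $G\ge0$ and $I-\lambda G\ge0$.

Recall that a $P$-matrix is a matrix with positive principal minors. For any diagonal $G$ with $G\ge0$ and $I-\lambda G\ge0$, expansion of the minors by multilinearity shows:

$$(1.5)\qquad \text{if } A \text{ is a } P\text{-matrix, so are } (I-\lambda G)A+G \text{ and } A(I-\lambda G)+G .$$

We call $p$ *active* at $x$ if each $\zeta_i(x)$ lies in the closed interval that corresponds to the selected edge. At each corner of a graph, one of the two adjacent edges is fixed in advance to break ties. This defines an active selection $p(x)$, whose $i$-th edge depends only on $x$ and $c_i$.

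The Newton direction $d=-V^p(x)^{-1}F^p(x)$ is characterized by

$$(1.6)\qquad \big(x_i+d_i,\,-(f(x)+f'(x)d)_i\big)\ \text{ lies on the line through the } i\text{-th edge of } p,\quad i=1,\dots,m.$$

In particular, for given $x$ and $p$ it does not depend on $c$.

**Algorithm** Let $\beta,\gamma\in(0,1)$, $\sigma\in(0,2)$ and $x^0\in\mathbb R^m$. While $F(x^k)\ne0$, let $d^k$ be the Newton direction at $x^k$ for $p_k=p(x^k)$, and set $x^{k+1}=x^k+t_kd^k$, with $t_k$ chosen as follows.

(i) If $|F(x^k+d^k)|<\gamma|F(x^k)|$, then $t_k=1$.

(ii) Otherwise $t_k$ is the largest $t\in\{\beta,\beta^2,\dots\}$ such that

$$(1.7)\qquad \theta(x^k+td^k)\le(1-\sigma t)\,\theta(x^k).$$

If there is no such $t$, the Algorithm breaks down.

This is the algorithm of [IK] with the primal-dual direction in every step. We say that it *succeeds* if it stops at a solution, or if it converges superlinearly to a solution with $t_k=1$ for all large $k$.

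An index $i$ is called *critical* at $x$ if $\zeta_i(x)$ is a breakpoint of $g_i$ and $F_i(x)\neq0$. If $(a,b)$ is the corresponding corner of the graph of $T_i$, then $\zeta_i(x)=a+\lambda_ib$, and hence

$$(1.8)\qquad f_i(x)+b=F_i(x)\ne0,\qquad \lambda_i=\frac{x_i-a}{f_i(x)+b}.$$

If no index is critical at $x^k$, then $\theta'(x^k;d^k)=-2\theta(x^k)$ and the Algorithm does not break down at $x^k$.

We use the following assumptions.

- (A.1) $S=\{x:|F(x)|\le|F(x^0)|\}$ is bounded.
- (A.2) For every $x\in S$ the matrix $A=f'(x)$ is *diagonally stable*: there is a positive diagonal matrix $D$, which may depend on $x$, such that $(y,DAy)>0$ for all $y\neq0$.

Diagonally stable matrices are $P$-matrices. They include all positive definite matrices, symmetric or not, and all nonsingular $M$-matrices [BBP]. Condition (3.7) of [IK], applied with all indices in its third block, requires $f'(x)$ to be positive definite, and so implies (A.2).

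If $f$ is strongly monotone, then (A.1) and (A.2) hold for all $c$ and $x^0$. To see (A.1), fix $b\in T(a)$, where $T=T_1\times\dots\times T_m$. For $y=F(x)$ we have $y-f(x)\in T(x-\lambda y)$. With $x'=a+\lambda y$, monotonicity of $T$ gives
$$(f(x)-f(x'),x-x')\le(y-b-f(x'),x-x').$$
Thus $x$ is bounded whenever $y$ is.

## 2 Damped Semi-smooth Newton Steps

In this section we determine how an infinite run can fail. Under (A.1) and (A.2), set

$$(2.1)\qquad \kappa=\max_{x\in S}\,\max_{p,p'}\,|V^p(x)V^{p'}(x)^{-1}|,\qquad \beta_0=\frac{2\kappa+\sigma}{2\kappa+2}<1 .$$

For a summable sequence of step sizes we write $s_k=\sum_{j\ge k}t_j$.

**Theorem 2.1.** *Assume (A.1) and (A.2), and suppose that the Algorithm generates an infinite sequence. Then $x^k$ converges to a point $\bar x$, and one of the following alternatives holds.*

(a) *$F(\bar x)=0$ and the Algorithm succeeds.*

(b) *$F(\bar x)\ne0$, $\sum t_k<\infty$, the directions $d^k$ converge, and*

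$$(2.2)\qquad \limsup_{k\to\infty}\frac{s_k}{t_k}\le\frac{\beta_0}{\beta}<\frac1\beta .$$

*Moreover there is an index $i$, critical at $\bar x$, such that the $i$-th edge of $p_k$ is the same for all large $k$.*

*Proof.* (a) The values $\theta(x^k)$ decrease. Suppose that they tend to zero, and let $\bar x$ be an accumulation point of $\{x^k\}$. For $x$ near $\bar x$ the selection $p=p(x)$ is active at $\bar x$. Hence $x+d$ is the classical Newton iterate for $F^p$, which has a regular zero at $\bar x$. It follows that
$$|x+d-\bar x|=o(|x-\bar x|),\qquad |F(x+d)|=o(|F(x)|).$$
Once an iterate is close enough to $\bar x$, all later steps are therefore full steps, and the convergence is superlinear.

(b) Suppose that $\lim\theta(x^k)>0$. Then there are only finitely many full steps, and (1.7) gives $\sum t_k<\infty$. The directions are bounded on $S$, so $x^k$ converges to some $\bar x$ with $F(\bar x)\ne0$. By Lemma 2.1 below, $d^k$ converges to some $\bar d$. Therefore
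$$x^k=\bar x-s_k\bar d+o(s_k).$$

For large $k$ the selection $p_k$ is active at $\bar x$, so that
$$F(x^k)=F(\bar x)-s_kV^{p_k}(\bar x)\bar d+o(s_k)=(1+s_k)F(\bar x)+o(s_k).$$
Since $F$ is locally Lipschitz and directionally differentiable, this yields $F'(\bar x;-\bar d)=F(\bar x)$.

Further, $F'(\bar x;\bar d)=V^p(\bar x)\bar d$ and $\bar d=-V^{p'}(\bar x)^{-1}F(\bar x)$ for some $p,p'$. Hence $|F'(\bar x;\bar d)|\le\kappa|F(\bar x)|$.

Fix $\xi_1\in(1,1/\beta_0)$. Uniformly for $\xi\in[\beta,\xi_1]$ we have $x^k+\xi s_kd^k=\bar x+(\xi-1)s_k\bar d+o(s_k)$, and consequently
$$\frac{\theta(x^k+\xi s_kd^k)}{\theta(x^k)}\le1-2s_k\min\{\xi,\,1-\kappa(\xi-1)\}+o(s_k).$$
By (2.1), twice the minimum exceeds $\sigma\xi$ on $[\beta,\xi_1]$. For large $k$, every $t\in[\beta s_k,\xi_1s_k]$ thus satisfies (1.7). The interval $(\beta\xi_1s_k,\xi_1s_k]$ contains a power of $\beta$, so $t_k>\beta\xi_1s_k$. Letting $\xi_1\to1/\beta_0$ gives (2.2).

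Finally, suppose that $\zeta_i'(\bar x)\bar d=0$ for every index that is critical at $\bar x$. Then $F_i'(\bar x;\bar d)=-F_i'(\bar x;-\bar d)=-F_i(\bar x)$ whenever $F_i(\bar x)\neq0$, and so $\theta'(\bar x;\bar d)=-2\theta(\bar x)$. Some fixed power of $\beta$ then satisfies (1.7) strictly at $(\bar x,\bar d)$, and hence at $(x^k,d^k)$ for large $k$. This contradicts $t_k\to0$.

There is thus a critical index with $\zeta_i'(\bar x)\bar d\ne0$. For this index,
$$\zeta_i(x^k)-\zeta_i(\bar x)=-s_k\zeta_i'(\bar x)\bar d+o(s_k)$$
eventually has a fixed sign, which proves the last claim. $\square$

The following lemma is the only place where (A.2) is used beyond the $P$-property. It holds for arbitrary step sizes.

**Lemma 2.1.** *Let $x^{k+1}=x^k+t_kd^k$, where $t_k>0$, $\sum t_k<\infty$, and $d^k$ is the Newton direction for a selection $p_k$ that is active at $x^k$. If $x^k\to\bar x$ and $A=f'(\bar x)$ is diagonally stable, then $d^k$ converges.*

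*Proof.* By (1.5) the directions are bounded. We introduce the averages
$$h^k=\frac1{s_k}\sum_{j\ge k}t_jd^j,\qquad\text{so that}\quad x^k=\bar x-s_kh^k .$$

Let $\mu_i^\pm$ be the slopes of $g_i$ to the right and to the left of $\zeta_i(\bar x)$, and let $F_i^\pm$ be the corresponding smooth pieces of $F_i$. Set $\varepsilon_i=1$ if $\mu_i^+\le\mu_i^-$, and $\varepsilon_i=-1$ otherwise. Near $\bar x$ we then have
$$\varepsilon_iF_i=\min(\varepsilon_iF_i^+,\varepsilon_iF_i^-).$$

Define the affine functions
$$\ell_i^\pm(d)=F_i(\bar x)+(1-\lambda_i\mu_i^\pm)(Ad)_i+\mu_i^\pm d_i .$$
The Newton equation shows that $\ell_i^\pm(d^j)\to0$, where for each $j$ the sign is the one chosen by $p_j$. Hence

$$(2.3)\qquad \ell_i^+(d^j)\,\ell_i^-(d^j)\to0 .$$

Taylor expansion at $\bar x$ gives

$$(2.4)\qquad F_i^\pm(x^k)=(1+s_k)F_i(\bar x)-s_k\ell_i^\pm(h^k)+o(s_k).$$

We first show that $\ell_i^+(h^k)$ and $\ell_i^-(h^k)$ asymptotically have the same sign. For large $j$,
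$$\varepsilon_iF_i(x^{j+1})\le\varepsilon_iF_i^{p_j}(x^{j+1})=\varepsilon_iF_i(x^j)-t_j\varepsilon_iF_i(\bar x)+o(t_j).$$
Summation over $j\ge k$ yields
$$(1+s_k)\varepsilon_iF_i(\bar x)\le\varepsilon_iF_i(x^k)+o(s_k)\le\varepsilon_iF_i^\pm(x^k)+o(s_k).$$
By (2.4) and the boundedness of $h^k$,

$$(2.5)\qquad \varepsilon_i\ell_i^\pm(h^k)\le o(1)\ \text{ for both signs},\qquad \ell_i^+(h^k)\,\ell_i^-(h^k)\ge-o(1).$$

Next consider the covariances
$$C_i^k=\frac1{s_k}\sum_{j\ge k}t_j\,(d^j-h^k)_i\,\big(A(d^j-h^k)\big)_i .$$
Diagonal stability implies

$$(2.6)\qquad \sum_iD_{ii}C_i^k\ge0 .$$

Suppose that $\mu_i^+=\mu_i^-=\mu$. Then $\ell_i^\pm(d^j)\to0$ and $\ell_i^\pm(h^k)\to0$. For $y=d^j-h^k$ we obtain $(1-\lambda_i\mu)(Ay)_i+\mu y_i\to0$, uniformly in $j\geq k$. The two coefficients are nonnegative and not both zero, so $C_i^k\le o(1)$.

Suppose instead that $\mu_i^+\ne\mu_i^-$. Then
$$\eta_i=(1-\lambda_i\mu_i^+)\mu_i^-+(1-\lambda_i\mu_i^-)\mu_i^+>0 .$$
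We expand the product in (2.3) around $h^k$ and average over $j\ge k$ with weights $t_j/s_k$. The linear terms cancel, and the squares $y_i^2$ and $(Ay)_i^2$ have nonnegative coefficients. Thus

$$(2.7)\qquad \ell_i^+(h^k)\,\ell_i^-(h^k)+\eta_iC_i^k\le o(1).$$

By (2.5), again $C_i^k\le o(1)$.

Now (2.6) forces $C_i^k\to0$ for every $i$. By (2.5) and (2.7), the products $\ell_i^+(h^k)\ell_i^-(h^k)$ tend to zero, and every accumulation point $d$ of $\{h^k\}$ solves

$$(2.8)\qquad \max\big(\varepsilon_i\ell_i^+(d),\,\varepsilon_i\ell_i^-(d)\big)=0,\qquad i=1,\dots,m.$$

The difference of two solutions of (2.8) lies in the kernel of a matrix $(I-\lambda G)A+G$ with $G_{ii}$ between $\mu_i^-$ and $\mu_i^+$. By (1.5) the solution $\bar d$ is unique, and so $h^k\to\bar d$.

The sign chosen by $p_k$ minimizes $\varepsilon_iF_i^\pm(x^k)$. By (2.4), for large $k$ it maximizes $\varepsilon_i\ell_i^\pm(\bar d)$, and this maximum is zero. Hence $F(\bar x)+V^{p_k}(\bar x)\bar d=0$ for large $k$, which implies $d^k\to\bar d$. $\square$

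## 3 Global Convergence

Condition (2.2) excludes certain patterns from the expansion $s_0=\sum t_k$ into powers of $\beta$. As is familiar for digit expansions (see [Re] for non-integer bases), such an exclusion leaves a set of Cantor type. We need the following version.

**Lemma 3.1.** *For $1<\Lambda<1/\beta$ there exists $\alpha<1$ with the following property. Let $\mathcal T$ be a set of sequences $t=(t_k)_{k\ge0}$ in $\{\beta,\beta^2,\dots\}$ with $s_k\le\Lambda t_k$ for all $k$. Let $\Xi:\mathcal T\to\mathbb R$ satisfy, for some constant $C$,*

$$(3.1)\qquad |\Xi(t)-\Xi(t')|\le C\max(s_k,s_k')\quad\text{whenever } t_j=t_j' \text{ for all } j<k .$$

*Then $\Xi(\mathcal T)$ has Hausdorff dimension at most $\alpha$.*

*Proof.* Consider the sets $\Xi(\{t\in\mathcal T:(t_0,\dots,t_{k-1})=w,\ s_k\le r\})$. Let $H(r)$ be the supremum of their $\alpha$-dimensional Hausdorff contents, taken over all $k\geq0$ and all words $w$. By (3.1), the number $\bar H=\sup_{r>0}H(r)/r^\alpha$ is finite.

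We split such a set according to the value $t_k=\beta^n<r$. On the corresponding part,
$$s_{k+1}\le\min\big(r-\beta^n,(\Lambda-1)\beta^n\big).$$
Let $\vartheta r$ be the largest $\beta^n$, $n\geq1$, below $r$. Subadditivity gives $H(r)/r^\alpha\le\bar H\,\chi(\alpha,\vartheta)$, where
$$\chi(\alpha,\vartheta)=\min\big(1-\vartheta,(\Lambda-1)\vartheta\big)^\alpha+\frac{\big((\Lambda-1)\beta\vartheta\big)^\alpha}{1-\beta^\alpha}.$$

Since $(\Lambda-1)\beta<1-\beta$, we have $\chi(1,\vartheta)<1$ for all $\vartheta\in[0,1]$. By continuity and compactness, $\max_\vartheta\chi(\alpha,\vartheta)<1$ for some $\alpha<1$. For this $\alpha$ it follows that $\bar H=0$. Since $s_0\le\Lambda$ on $\mathcal T$, the set $\Xi(\mathcal T)$ has content zero. $\square$

### 3.1 Nonlinear Problems

By (1.6), the constants $c_i$ influence the iterates only through the selections and the step sizes. By (1.8), the limit of a stalling run determines one of these constants. Together these two facts give the main theorem.

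**Theorem 3.1.** *Let $f\in C^1$, the starting point $x^0$ and the parameters $\beta,\gamma,\sigma$ be given.*

(a) *There is a Lebesgue null set $N\subset(0,\infty)^m$ such that the Algorithm succeeds for every $c\notin N$ for which (A.1) and (A.2) hold. In particular, if $f$ is strongly monotone, it succeeds for almost every $c\in(0,\infty)^m$.*

(b) *For a common constant $c_1=\dots=c_m=c$, it succeeds for all but countably many of those $c$ for which (A.1), (A.2) and $\beta>\beta_0$ hold.*

*Proof.* We work with $\lambda_i=1/c_i$. Let $Z$ be the set of points that can be reached from $x^0$ by finitely many Newton steps, with arbitrary selections that have nonsingular $V^p$ and arbitrary step sizes in $\{1,\beta,\beta^2,\dots\}$. This set is countable, and by (1.6) it does not depend on $\lambda$.

By (1.8), the index $i$ can be critical at an iterate only if $\lambda_i$ belongs to a fixed countable set. Outside a countable union of coordinate hyperplanes, the Algorithm therefore does not break down. Since $s_k>t_k$, inequality (2.2) is impossible if $\beta>\beta_0$. This proves (b).

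For (a), let $N_i$ be the set of $\lambda$ for which the run is infinite and has the following properties:

- $x^k$ and $d^k$ converge, $\sum t_k<\infty$, and $\limsup s_k/t_k<1/\beta$;
- the index $i$ is critical at $\bar x=\lim x^k$, and the $i$-th edge of $p_k$ is eventually constant.

All quantities generated by the Algorithm are Borel functions of $\lambda$, so $N_i$ is a Borel set. By Theorem 2.1 and Fubini's theorem, it suffices to fix $\lambda_j$ for $j\ne i$ and to show that the corresponding section of $N_i$ is a null set in $\mathbb R$.

Let $\lambda_i$ belong to this section, and let $(a,b)$ be the corner that occurs in (1.8) at $\bar x$. Choose integers $K$ and $n$, an edge $e$, and a rational $\Lambda\in(1,1/\beta)$ such that

$$(3.2)\qquad |\bar x|\le n,\qquad |f_i(\bar x)+b|\ge 1/n,$$

and such that, for all $k\ge K$,

$$(3.3)\qquad t_k<1,\quad s_k\le\Lambda t_k,\quad |d^k|\le n,\quad\text{and the } i\text{-th edge of } p_k \text{ is } e .$$

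There are only countably many tuples $(K,x^K,n,e,a,b,\Lambda)$. We may thus restrict attention to those $\lambda_i$ that share one tuple.

For these values and $k\ge K$, the selection $p_k$ is a function of $x^k$ alone. Indeed, its $i$-th edge is $e$, and its other edges do not involve $\lambda_i$. By (1.6), the direction $d^k$ is also a function of $x^k$ alone. Two such runs with the same steps $t_K,\dots,t_{k-1}$ therefore have the same iterate $x^k$, and their limits satisfy
$$|\bar x-\bar x'|\le n(s_k+s_k').$$

The function $x\mapsto(x_i-a)/(f_i(x)+b)$ is Lipschitz continuous on the compact set defined by (3.2). By (1.8), $\lambda_i$ is consequently a function $\Xi$ of the sequence $(t_k)_{k\ge K}$, and this function satisfies (3.1). Lemma 3.1 shows that the values $\lambda_i$ in question form a null set. $\square$

**Remark 3.1.** (i) For a strongly monotone problem it is enough to draw $c$ once from any distribution with a density, for instance in an arbitrarily small neighborhood of a preferred value. The iteration itself is deterministic. It solves one linear system per step and decreases $\theta$ monotonically.

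(ii) Outside the hyperplanes excluded in the proof, $\theta'(x^k;d^k)=-2\theta(x^k)$ for all $k$. The descent test of [IK] is thus always passed, and the alternative directions provided there are never called for.

(iii) The theorem gives no bound on the number of damped steps. For nonlinear $f$, the case of a common constant $c$ with $\beta\le\beta_0$ is not settled by it.

### 3.2 Affine Problems

Let $f(x)=Ax+q$ with a $P$-matrix $A$. Then
$$F(x)-F(x')=\big((I-\lambda G)A+G\big)(x-x'),$$
where $G$ ranges over a compact set of diagonal matrices to which (1.5) applies. Hence (A.1) holds and there is at most one solution.

Each $F^p$ has a unique zero $u^p$, which does not depend on $c$ and is affine in $q$. The directions are $d^k=u^{p_k}-x^k$.

**Theorem 3.2.** *Let $f(x)=Ax+q$ with $A$ diagonally stable, and let $x^0,\beta,\gamma,\sigma$ be given. The Algorithm stops at the solution after finitely many steps in each of the following cases:*

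(a) *for every $q$ and almost every common constant $c_1=\dots=c_m=c>0$;*

(b) *for every $c\in(0,\infty)^m$ and all $q$ outside a set, depending on $c$, of Hausdorff dimension less than $m$.*

*Proof.* A full step from a point near the solution lands on the solution. So the Algorithm can fail to terminate at the solution only by breaking down, or through alternative (b) of Theorem 2.1.

In the latter case $u^{p_k}=x^k+d^k$ converges. It takes finitely many values, so it equals some $u^p$ for all large $k$. Fix $\Lambda$ with $\max(1,\beta_0/\beta)<\Lambda<1/\beta$. For a sufficiently large $K$ we then have

$$(3.4)\qquad \bar x=\rho\,x^K+(1-\rho)\,u^p,\qquad \rho=\prod_{k\ge K}(1-t_k)\in E_\Lambda .$$

Here $E_\Lambda\subset(0,1)$ is the set of the products $\prod(1-t_k)$ over all sequences in $\{\beta,\beta^2,\dots\}$ with $s_k\le\Lambda t_k$. The product satisfies (3.1) with $C=1$, so $E_\Lambda$ has dimension at most $\alpha<1$.

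(a) Breakdown is confined to countably many $c$, as in the proof of Theorem 3.1. The pairs $(x^K,u^p)$ belong to a countable set that does not depend on $c$, and $\Lambda$ may be taken rational. Fix these quantities, the critical index and the corner. By (1.8) and (3.4), $1/c$ is then a rational function of $\rho\in E_\Lambda$. Its values form a null set.

(b) The number $\kappa$ does not depend on $q$, so one value of $\Lambda$ serves for all $q$. By Lemma 3.2 below, breakdown is confined to a countable union of hyperplanes.

Fix $K$, the first $K$ selections and step sizes, the selection $p$, the critical index $i$ and its breakpoint. There are countably many such choices. By (3.4) and Lemma 3.2, $\zeta_i(\bar x)$ is affine in $q$ for fixed $\rho$, and its coefficient of $q_i$ is negative. The condition that $\zeta_i(\bar x)$ equals the breakpoint thus determines $q_i$ as a smooth function of $\rho\in(0,1)$ and of the other coordinates of $q$.

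These $q$ therefore lie in a smooth image of $E_\Lambda\times\mathbb R^{m-1}$, which has dimension at most $m-1+\alpha$. $\square$

**Lemma 3.2.** *Let $A$ be a $P$-matrix, and let $c$ and $x^0$ be fixed. Let $x(q)$ be a convex combination of $x^0$ and the points $u^p(q)$, with coefficients independent of $q$. Then $\zeta_i(x(q))$ is affine in $q$, and its coefficient of $q_i$ is negative.*

*Consequently, for $q$ outside a countable union of hyperplanes, no $\zeta_i(x^k)$ is a breakpoint.*

*Proof.* It suffices to consider $x^0$ and $u^p$. At $x^0$ the coefficient is $-\lambda_i$.

At $u^p$, write $g^p$ for the selected affine pieces of $g$. Then $f(u^p)=-g^p(\zeta)$ and $u^p=\zeta-\lambda g^p(\zeta)$. Hence
$$W\zeta=-q+\text{const},\qquad W=A(I-\lambda G)+G .$$
By (1.5) and Cramer's rule, $(W^{-1})_{ii}>0$.

The last statement follows because there are only countably many finite sequences of selections and step sizes. $\square$

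**Remark 3.2.** In the discretized elliptic control problem of [IK, Remark 3.2], $A$ is the sum of $\Delta_h^{-2}$ and the control cost times the identity. It is positive definite. Theorem 3.2 therefore applies for every positive control cost and on every mesh.

**Remark 3.3.** For the regularized $\ell^1$-problem, [IK] use $F=f+T$. This is (1.3) with $\lambda=0$, and it contains no constant $c$. Section 2 and the proof of Theorem 3.2(b) apply to $\lambda=0$ as well. The only change is in Lemma 3.2, where the coefficient at $x^0$ is now zero. It is still negative at all later iterates, and so one has to assume only that $|x^0_i-z_i|\ne\epsilon$ for all $i$. For diagonally stable $A$ we obtain finite termination for every $\epsilon>0$ and almost every $q$.

## 4 Counterexamples

In this section we consider linear complementarity problems, for which
$$F(x)=\min(cx,\,Ax+q).$$
The parameters $\beta,\gamma\in(0,1)$ and $\sigma\in(0,2)$ are arbitrary and fixed.

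### 4.1 Symmetric Positive Definite Matrices

We first show that alternative (b) of Theorem 2.1 occurs. Thus the exceptional sets of Theorems 3.1(a) and 3.2 cannot be dispensed with.

Choose $\Lambda\in(1,1/\beta)$ and $M$ with $(M-1)(1/\beta-\Lambda)>3\Lambda$. Let $c=(1,1)$ and
$$A^{-1}=\begin{pmatrix}(M+2)^2&M+1\\M+1&1\end{pmatrix},\qquad u=\begin{pmatrix}0\\-1-M\end{pmatrix},\qquad q=-Au .$$
The matrix $A$ is symmetric positive definite. Consider the half-line $x(\rho)=u+\rho A^{-1}(1,-1)^T$, $\rho\geq0$.

For $\rho>1$ there are no ties, $\theta(x(\rho))=2\rho^2$, and a step of size $t$ replaces $\rho$ by $(1-t)\rho$. For $0\le\rho\le1$,
$$\theta(x(\rho))=\rho^2+(1+M(1-\rho))^2\ge2+2(M-1)(1-\rho).$$

Choose $t_k\in\{\beta,\beta^2,\dots\}$ with $t_k\le2-\sigma$, decreasing so fast that
$$\rho_k=\prod_{j\ge k}(1-t_j)^{-1}\le\min(2,\,1+\Lambda t_k).$$
At $x(\rho_k)$ the step $t_k$ satisfies (1.7). Any step $t\in[t_k/\beta,1]$ leads to $\rho\le1-(1/\beta-\Lambda)t_k$, where
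$$\theta>2+6\Lambda t_k\ge\theta(x(\rho_k)).$$
Started at $x(\rho_0)$, the Algorithm therefore generates the points $x(\rho_k)$. They converge to $x(1)$, at which $\theta=2$.

### 4.2 $P$-Matrices

If $A$ is a $P$-matrix, the problem has a unique solution, $S$ is bounded, and all generalized Jacobians of $F$ are nonsingular. Nevertheless the Algorithm can fail in a way that persists under perturbation.

The matrix below has the cyclic pattern that Ben Gharbia and Gilbert [BG] used to produce cycles of the undamped method. Here its scales are adapted to the line search.

**Theorem 4.1.** *For all $\beta,\gamma\in(0,1)$ and $\sigma\in(0,2)$ there is a nonempty open set $U$ of data $(A,q,c,x^0)$ with $m=4$, in which every $A$ is a $P$-matrix, such that the following holds. If the data lie in $U$ and no iterate has a tie $c_ix_i=(Ax+q)_i$, then the run is infinite and converges to a point that is not a solution.*

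*For fixed $(A,c,x^0)$, ties occur only for a null set of $q$. Hence the Algorithm converges to a non-solution for almost all data in $U$.*

*Proof.* The statement about ties is Lemma 3.2. We consider runs without ties. Set
$$w(x)=cx-Ax-q,\qquad J(x)=\{i:w_i(x)>0\}.$$
The selection at $x$ is determined by $J=J(x)$. Its zero $u^J$ satisfies $u^J_i=0$ for $i\notin J$ and $(Au^J+q)_i=0$ for $i\in J$. Let $v^J=w(u^J)$ and $d=u^J-x$. For $0\le t\le1$,

$$(4.1)\qquad w(x+td)=(1-t)w(x)+tv^J,\qquad F(x+td)=(1-t)F(x)-e(t).$$

The *overshoot* $e_i(t)$ equals $|w_i(x+td)|$ if $w_i$ has changed sign, and is zero otherwise.

If $F(x)<0$, then (1.7) is equivalent to

$$(4.2)\qquad \sum_ie_i(t)\big(2(1-t)|F_i(x)|+e_i(t)\big)\le t(2-\sigma-t)\,\theta(x).$$

In this case each $F_i(x+td)$ is concave and nonpositive on $[0,1]$. So $\theta(x+td)$ is convex in $t$, and the steps that satisfy (1.7) form an interval.

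*The data.* Set
$$\delta=\frac\beta3,\qquad L=\frac{1+\delta}{\beta},\qquad \nu=\frac{\varepsilon^2}{1+\delta},$$
where $\varepsilon\in(0,\beta)$ is sufficiently small. All constants in $O(\cdot)$ depend only on $\beta$ and $\sigma$. We write $y\doteq y'$ if $y=(1+O(\varepsilon))y'$ holds in each coordinate.

Define
$$B=\begin{pmatrix}\varepsilon^3&0&1\\ \varepsilon^2&\nu\varepsilon^{-4}&0\\0&\varepsilon^{-4}&\varepsilon\end{pmatrix},\qquad \hat q=\begin{pmatrix}\varepsilon\\ \nu\\ \varepsilon\end{pmatrix},\qquad \omega=\begin{pmatrix}\varepsilon\\ \varepsilon^{-3}\\ L/(L-1)\end{pmatrix}.$$
Choose $R\in(0,\varepsilon)$ so small that $r=(1-\sigma/2)R^2\omega$ satisfies $|r|\le\varepsilon R$. The reference data are $c=(1,1,1,1)$ and
$$A=\begin{pmatrix}B&(\hat q+r-Br)/R\\0&1\end{pmatrix},\qquad q=\begin{pmatrix}\hat q\\1\end{pmatrix},\qquad \hat x=-\begin{pmatrix}r\\R\end{pmatrix}.$$
All principal minors of $B$, and hence of $A$, are positive. Moreover $w(\hat x)=(0,0,0,-1)$ and $F(\hat x)=\hat x<0$.

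Only four sets $J$ will occur. For each of them $v_4^J=-1$. From now on we list only the first three coordinates of $w$ and $v^J$. A direct computation gives

$$(4.3)\qquad\begin{aligned}
v^{\{2\}}&\doteq(-\varepsilon,\,-\varepsilon^4,\,1), & v^{\{3\}}&\doteq(1,\,-\nu,\,-1),\\
v^{\{1\}}&\doteq(-\varepsilon^{-2},\,1,\,-\varepsilon), & v^{\{1,2\}}&\doteq\big(-\varepsilon^{-2},\,(1+\delta)\varepsilon^2,\,-(1+\delta)\varepsilon^{-2}\big).
\end{aligned}$$

*The line search.* Fix $\bar t\in(0,\varepsilon)$ with $2\bar t\,|v_i^J|\le\varepsilon r_i$ for these four sets and $i\le3$. Choose a closed ball $X$ around $\hat x$, and a neighborhood of the reference $(A,q,c)$, so small that throughout:

- $A$ is a $P$-matrix, (4.3) holds, and $v_4^J<0$;
- $w_4(x)<0$, $F(x)\doteq\hat x$, and $|w_i(x)|\le\varepsilon\bar t$ for $i\le3$.

Let $x\in X$, with $J(x)$ one of the four sets. For $t\le\bar t$, condition (4.2) takes the form

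$$(4.4)\qquad \sum_{i=1}^3(1+O(\varepsilon))\,\omega_i\,e_i(t)\le t .$$

For $J=\{2\},\{3\},\{1\},\{1,2\}$, consider $i=3,3,2,1$, respectively. Then $v_i^J$ and $w_i(x)$ have opposite signs, and
$$|v_i^J|\ge1-O(\varepsilon),\qquad \omega_i|v_i^J|\ge\frac{L}{L-1}-O(\varepsilon).$$
It follows that $\bar t$ violates (4.4). It also follows that $\theta(x+d)\ge e_i(1)^2>\theta(x)$, so the full step is rejected.

The positive steps that satisfy (1.7) thus form an interval $(0,t^*]$ with $t^*<\bar t$, and the Algorithm takes a power $t$ of $\beta$ with

$$(4.5)\qquad \beta t^*<t\le t^* .$$

*One round.* We say that $x$ is *in position with size* $\xi>0$ if

$$(4.6)\qquad -\varepsilon\xi<w_1<0,\qquad 0<w_2<\varepsilon^4\xi,\qquad w_3=-\xi .$$

We follow the iterates from such a point through four phases, assuming for the moment that they stay in $X$.

1. Here $J=\{2\}$. We have $e_1=0$ and $\omega_2e_2(t)=O(\varepsilon)t$, so (4.4) gives $t^*\doteq L\xi$. By (4.5), the step $t'$ satisfies
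$$(1+\delta-O(\varepsilon))\xi\le t'\le(L+O(\varepsilon))\xi .$$
Both $w_2$ and $w_3$ change sign. At the new point,
$$0<-w_1=O(\varepsilon)t',\qquad 0<-w_2=O(\varepsilon^4)t',\qquad \xi':=w_3\doteq t'-\xi .$$
Since $\delta/(1+\delta)>\beta/4$, we have $\xi'\ge\beta t'/5$.

2. Here $J=\{3\}$. Now $e_2=0$ and $\omega_1e_1(t)=O(\varepsilon)t$, so $t^*\doteq L\xi'$. As before, the step $t''$ satisfies $t''-\xi'\ge\beta t''/5$. In particular $t'=O(t'')$. Both $w_1$ and $w_3$ change sign, and at the new point
$$w\doteq\big(t'',\,-\nu t'',\,-(t''-\xi')\big).$$

3. Here $J=\{1\}$. This phase may consist of several steps. All of them aim at $u^J$, so together they act as one step (4.1), of a size $\tau$ that is at least as large as each of them.

   By (4.4), an overshoot in $w_2$ is at most $2\varepsilon^3\tau$. Therefore $\tau\le(1+O(\varepsilon))\nu t''$ throughout, and $w_1$ and $w_3$ keep their signs. If the phase ends, it ends with $\tau\doteq\nu t''$ and
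$$w_1\doteq\frac{\delta\,t''}{1+\delta},\qquad 0<w_2=O(\varepsilon^5)t'',\qquad w_3\doteq-(t''-\xi').$$

4. Here $J=\{1,2\}$, and only $w_1$ can change sign. Let $\tau$ be the cumulative step of this phase. By (4.4) the overshoot is at most $(1+O(\varepsilon))\tau/\varepsilon$. Since $v_1^J\doteq-\varepsilon^{-2}$, this implies $\tau\le(1+O(\varepsilon))\nu\delta t''$. If the phase ends, then $\tau\doteq\nu\delta t''$ and
$$0<-w_1\le(1+O(\varepsilon))\frac{\varepsilon\delta t''}{1+\delta},\qquad w_2\doteq\varepsilon^4\delta t'',\qquad \xi'':=-w_3\doteq t''-\xi'+\delta t''.$$

Since $\xi''\ge(\delta+\beta/5-O(\varepsilon))t''$, the point reached at the end of phase 4 is again in position, with size $\xi''$.

*Summability of the steps.* Let $t'''$ be the step in phase 1 of the next round. Phases 1 and 2 give $L\xi\ge(1-O(\varepsilon))t'$ and $L\xi'\ge(1-O(\varepsilon))t''$. Hence
$$t''\le(L+O(\varepsilon))\xi'\le(L-1+O(\varepsilon))\,t',$$
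$$t'''\le(L+O(\varepsilon))\xi''\le(L-1+L\delta+O(\varepsilon))\,t''.$$

Now
$$\beta(L-1+L\delta)=(1+\delta)^2-\beta=1-\frac\beta3+\frac{\beta^2}9<1 .$$
Thus $t''<t'/\beta$ and $t'''<t''/\beta$. All three steps are powers of $\beta$, and so
$$t'''\le t''\le t' .$$

If $t'''=t'$, then $t''=t'$, and
$$\xi''=\xi+(\delta+O(\varepsilon))t'\ge\xi+\tfrac12\delta t' .$$
In every round $\xi<t'$. The step of phase 1 can therefore keep the same value for at most $1+2/\delta$ consecutive rounds. It is then multiplied by a factor of at most $\beta$.

The steps of phases 3 and 4 of a round add up to $O(\varepsilon^2)t'$, even if one of these phases never ends. Consequently the sum of all steps is $O(\xi^0)$, where $\xi^0$ is the initial size.

The directions are uniformly bounded on $X$. If $x^0$ lies in the open ball around $\hat x$ of half the radius of $X$, and is in position with sufficiently small $\xi^0$, then by induction all iterates stay in $X$. They converge to a point of $X$, and $F<0$ there.

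These conditions define an open set $U$. To see that it is nonempty, take the reference $A$ and $c$, put $x^0=\hat x$, and subtract $(-\varepsilon\xi/2,\ \varepsilon^4\xi/2,\ -\xi,\ 0)$ from the reference $q$, with $\xi>0$ small. $\square$

**Remark 4.1.** The set $U$ contains data with a common constant $c$. By Lemma 3.2 and Fubini's theorem, each of Theorems 3.1(a), 3.2(a) and 3.2(b) becomes false, for every $\beta,\gamma,\sigma$, if diagonal stability is replaced by the $P$-property.
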